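# Optimal Adaptive Sampling for Solving Gaussian Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear convergence guarantees for fixed, proportional, capped and max-distance sampling in sketch-and-project methods all deteriorate with the smallest singular value of the system. We ask whether this remains true of the *optimal* adaptive rule, which accounts for the effect of each choice on all later iterates. For the Kaczmarz method and coordinate descent on Gaussian matrices, it does not. Let $m$ and $n$ be comparable, with $|m-n|\to\infty$ arbitrarily slowly. We show that, from almost every starting point, the optimal rule asymptotically multiplies the error by a factor between $n^{-5/2-o(1)}$ and $n^{-1/12+o(1)}$ every $\min(m,n)$ iterations. The max-distance guarantee over the same period is a constant factor at best, and only $1-n^{-2+o(1)}$ for nearly square matrices. From one fixed distant starting point, our bound holds from the first iteration and also covers square matrices. The rule we construct uses the solution, so these results describe what sampling can achieve and do not give a faster solver.

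## 1 Introduction

We study the consistent system $Ax=b$, where $A\in\mathbb R^{m\times n}$ has rows $g_0,\dots,g_{m-1}$. Let $x^*$ be the least-norm solution, and put $a_i=g_i/\|g_i\|$ and $\mathcal R=\mathrm{Range}(A^\top)$.

### 1.1 The Kaczmarz method

The Kaczmarz method is the sketch-and-project method [9] whose sketches are single rows. If $x^0\in\mathcal R$, the error $e^k=x^k-x^*$ stays in $\mathcal R$ and satisfies

$$e^{k+1}=Q_{i_k}e^k,\qquad Q_i=I-a_ia_i^\top .$$

Once $x^0$ is given, the indices $i_k$ are the only freedom left.

### 1.2 Sampling of indices

Strohmer and Vershynin [15] proved linear convergence for independent indices. Adaptive alternatives include the max-distance rule [12], capped sampling [1], and sampling by powers of the residual [14]. Gower, Molitor, Moorman and Needell [8] analyze adaptive rules for general sketches. They find that max-distance selection has the best guarantee,

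$$\|e^k\|^2\le(1-\sigma_\infty^2)^k\|e^0\|^2,\qquad \sigma_\infty=\min_{v\in\mathcal R,\ \|v\|=1}\ \max_i|\langle a_i,v\rangle|. \tag{1}$$

Recent work gives tight bounds for cyclic orders [17] and sublinear residual bounds that are free of the condition number [5]. We know of no linear rate for a sampling rule that improves the exponent in (1) by more than a constant factor on the matrices considered here.

The best fixed distribution solves a semidefinite program [9]. In [8, Section 1.4.3] the authors point out that the best adaptive rule is harder to find, because it must look ahead, and they leave it aside. Our question is how fast that rule is, and whether $\sigma_\infty$ still governs it.

### 1.3 Switched linear systems

The best decay rate attainable by state-dependent switching among finitely many matrices is called the stabilizability radius [11]. Dettmann, Jungers and Mason [6, Theorem 2] bound it from below for nonsingular matrices by a volume argument. Our lower bound adapts their argument to projections. Our upper bound builds an open cone of errors, each of which has its own rapidly contracting index sequence. This is in the spirit of the blenders of Bonatti and Díaz [3], although we use no result from that theory.

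## 2 Contributions

### 2.1 Key quantity: the optimal rate

Let $r=\min(m,n)$, and call $r$ iterations an *epoch*. The optimal contraction per epoch from an initial error $e$ is

$$\rho(e)=\inf_{i_0,i_1,\dots}\ \limsup_{k\to\infty}\ \|Q_{i_{k-1}}\cdots Q_{i_0}e\|^{r/k}.$$

Every sampling rule produces some index sequence, and every sequence is produced by a rule that may depend on $A$, $b$ and $x^0$.

### 2.2 A rate free of the condition number

For Gaussian $A$ with $m\asymp n$ and $|m-n|\to\infty$, Theorems 8 and 9 show that, with probability tending to one,

$$n^{-5/2-o(1)}\le\rho(e)\le n^{-1/12+o(1)}\qquad\text{for almost every }e\in\mathcal R .$$

The optimal exponent per iteration is therefore $\Theta(\log n/n)$. It exceeds $\sigma_\infty^2$ by a factor of at least order $\log n$ for every such shape, and by $n^{2-o(1)}$ when $|m-n|=n^{o(1)}$.

### 2.3 The starting point

Conditioning affects the initial phase. For a square Gaussian matrix and $x^0=0$, some right-hand sides require $n^{2-o(1)}$ epochs to halve the error, whatever the order (Lemma 10). Starting far from the solution removes this phase. From a large multiple of $a_0$, every right-hand side can be solved to accuracy $n^{-C}$ in $O(C+1)$ epochs (Theorem 7).

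### 2.4 Limitations and future work

Our rule reads the expansion of the error in the rows of $A$, and computing this expansion amounts to solving the system. The proofs require very large $n$, and we do not bound the length of the initial phase from an arbitrary start. We compare with the true mean-square rate of fixed sampling, but only with the guarantee (1) for max-distance selection. The exact exponent of $\rho$ remains open, as does the case of an arbitrary start with bounded $|m-n|$.

## 3 Notation

The matrix $A$ has independent standard Gaussian entries, and $m/n$ stays between two positive constants. "With high probability" means with probability tending to one as $n\to\infty$. For an index set $T$, let $Q_T$ be the orthogonal projection onto the orthogonal complement of $\{a_i:i\in T\}$.

The construction is applied in several dimensions, so we describe it for $M\le N$ linearly independent unit vectors $a_0,\dots,a_{M-1}\in\mathbb R^N$. They form the rows of a matrix $U$, and we write $UU^\top=I+H$. Subscripts that are sets denote subvectors and submatrices. Put

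$$\varepsilon=N^{-1/144},\qquad \ell=\lfloor\varepsilon^2N\rfloor,\qquad D=\{1,\dots,\ell\},\qquad P=\{\ell+1,\dots,M-1\},$$

where $M\ge\ell+1$. Note that $N^{-1/2}=\varepsilon^{72}$. We call the rows in $D$ *drivers* and the rows in $P$ *passive*.

The dimension $N$ always exceeds a large absolute constant. We write $X\lesssim Y$ if $X\le(\log N)^CY$ for an absolute constant $C$. Any fixed power of $\varepsilon$ absorbs such factors.

### 3.1 Organization

Section 4 explains the mechanism and Section 5 defines the rule. Section 6 proves the convergence results, and Section 7 summarizes them for the Kaczmarz method and coordinate descent. Two auxiliary proofs are in Appendix A.

## 4 Geometric viewpoint and motivational analysis

Write an error vector as $x=\sum_ic_ia_i$, and call $h=Hc$ its *field*. Since $\langle a_j,x\rangle=c_j+h_j$, applying $Q_j$ replaces $c_j$ by $-h_j$ and changes no other coefficient. This is the classical interpretation of the Kaczmarz method as Gauss–Seidel iteration on $UU^\top$ [2].

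If we apply $Q_j$ just as $h_j$ crosses zero, then row $j$ almost disappears from the error. We call this *resetting* row $j$.

Now suppose that $x$ is close to a multiple of $a_0$. Put

$$u=Q_Da_0,\qquad \lambda=1-\|u\|^2\approx\varepsilon^2,\qquad y_0=Q_0u=u-(1-\lambda)a_0 .$$

Then $Q_DQ_0u=\lambda u$, so alternating between row $0$ and the small block $D$ contracts $u$ quickly. The difficulty is that the passive coefficients do not change, and they soon dominate the error.

However, as we project onto the drivers one at a time, each passive field moves like a random walk with very small steps. Most of these walks cross zero, and we steer the others across zero by choosing the order of the drivers. Resetting each passive row at its crossing keeps the error close to the line through $u$. The conditioning of $U$ plays no part in this process.

We use five reference paths. Fix disjoint sets $D_1,\dots,D_5\subset D$ of size $\lfloor\ell/5\rfloor$, and for each $t$ an ordering $\pi_t$ of $D$ that ends with $D_t$. Define

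$$y_0^t=y_0,\qquad y_k^t=Q_{\pi_t(k)}\,y_{k-1}^t\quad(1\le k\le\ell).$$

Let $\tau=\varepsilon^{30}N^{-1/2}$. Let $E_t$ be the set of $j\in P$ for which the sequence $\langle a_j,y_k^t\rangle$, $0\le k\le\ell$, does not take both a value above $\tau$ and a value below $-\tau$.

## 5 Selection rules

### 5.1 Resetting rows

**Algorithm 1 (Reset procedure).** The input is a set $W\subset P$ of waiting rows and a rule for choosing drivers.

1. For each $j\in W$, fix $s_j\in\{\pm1\}$ with $s_jh_j\ge0$.
2. For $k=1,2,\dots$:
   - apply $Q_l$ for the next driver $l$;
   - while some $j\in W$ has $s_jh_j<0$, apply $Q_j$ and remove $j$ from $W$.

The rows reset between the $k$th driver step and the next one form the *batch* $T_k$.

### 5.2 Sweep rounds

Sweep round $t$ applies $Q_0$, runs Algorithm 1 with the drivers in the order $\pi_t$, and then applies $Q_D$.

### 5.3 Steering rounds

A steering round on a set $F\subset P$ applies $Q_0$, runs Algorithm 1 seven times, and then applies $Q_D$. Each run starts with $W=F$ and continues until $W$ is empty.

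To choose the drivers, scale the input of the round so that $c_0=1$, and put $\mu=\varepsilon^3$. We maintain a vector $w\in\mathbb R^F$, initially $U_Fy_0$. A driver step $x\mapsto x-d\,a_l$ changes $w$ to $w-d\,U_Fa_l$. Resets do not change $w$.

Each run is divided into stages. At the start of a stage we fix a target $w^*$, with $w_j^*=-\mu s_j/\sqrt{|W|}$ on the current waiting set $W$ and $w_j^*=0$ elsewhere. The stage continues while $\|w-w^*\|>\mu/4$. Its next driver is any $l\in D$, not yet used in this round, such that

$$\tfrac12\le\sqrt N\langle a_l,x\rangle\le3,\qquad \sqrt N\langle a_l,v\rangle\ge1,\qquad\text{where } v=\frac{U_F^\top(w-w^*)}{\|U_F^\top(w-w^*)\|}. \tag{2}$$

### 5.4 The full cycle

**Algorithm 2 (One cycle).**

1. Apply $Q_D$.
2. For $t=1,\dots,5$, perform sweep round $t$, with the passive rows not yet reset in this cycle as the waiting set.
3. Perform a steering round on the set $F$ of passive rows that have still not been reset.

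In Lemma 6 we replace $Q_D$ by ordinary Kaczmarz steps.

## 6 Convergence

### 6.1 Important properties of Gaussian rows

**Definition 1.** The rows are *regular* if the following hold, with the absolute constants supplied by the proof of Lemma 1.

- **(R1)** $\|U\|\le3$, and $\|H_{TT}\|\lesssim\sqrt{|T|/N}$ for every set $T$. In particular, $|H_{ij}|\lesssim N^{-1/2}$.
- **(R2)** $|\lambda/\varepsilon^2-1|\le\varepsilon$ and $|\langle Q_{D\setminus\{\ell\}}a_\ell,a_0\rangle|\lesssim N^{-1/2}$. Also $\|y_k^t-y_{k-1}^t\|\lesssim N^{-1/2}$ for all $t,k$, and $|\langle a_j,y_0\rangle|\lesssim\varepsilon N^{-1/2}$ for all $j\in P$.
- **(R3)** For all $t,k$, the number of $j\in P$ with $|\langle a_j,y_k^t\rangle|\le\tau$ is $\lesssim\varepsilon^{28}N$.
- **(R4)** $|E_1\cap\dots\cap E_5|\lesssim\varepsilon^5N$.
- **(R5)** For every unit vector $v$ in the span of at most $\varepsilon^4N$ passive rows, at least $\alpha\ell$ drivers $l$ satisfy $-2\le\sqrt N\langle a_l,a_0\rangle\le-1$ and $\sqrt N\langle a_l,v\rangle\ge1$. Here $\alpha>0$ is an absolute constant.

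**Lemma 1.** Independent uniformly distributed unit rows are regular with probability at least $1-N^{-2}$.

The proof is in Appendix A, together with the following maximal inequality (Lemma 11). For a matrix $B$ with at most $N$ columns, taken in any order,

$$\Big(\sum_j\max_k\Big|\sum_{i\le k}B_{ji}z_i\Big|^2\Big)^{1/2}\lesssim\|B\|\,\|z\|. \tag{3}$$

### 6.2 Progress in one cycle

Throughout this subsection the rows are regular.

**Lemma 2.** Stop a run of Algorithm 1 at any time. Let $T$ be the set of rows reset so far, and let $c$ and $c'$ be the initial and current coefficients. Suppose that every batch so far has at most $\phi N$ rows, where $\phi\le\varepsilon$. Suppose also that the $k$th driver step has length at most $\beta+|\delta_k|$. Then

$$\|c_T'\|\lesssim\beta+\sqrt\phi\,\big(\|\delta\|+\|c_T\|\big).$$

*Proof.* Let the $k$th driver step use row $l$ and have length $d_k$, and take $j\in T_k$. We have $s_jh_j\ge0$ just before that step, and $s_jh_j<0$ when $j$ is reset. Hence $|c_j'|$ is at most the change in $h_j$ between these two times:

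$$|c_j'|\le|H_{jl}|\,d_k+\Big|\sum_{i\in T_k\text{ reset before }j}H_{ji}(c_i'-c_i)\Big|.$$

By (R1) and (3),

$$\|c'_{T_k}\|\lesssim\sqrt{|T_k|/N}\;d_k+\sqrt\phi\,\|c'_{T_k}-c_{T_k}\|.$$

Square, sum over the disjoint batches, and use $\sum_k|T_k|\le N$. This gives

$$\|c_T'\|\lesssim\beta+\sqrt\phi\,(\|\delta\|+\|c_T\|+\|c_T'\|).$$

The last term is absorbed into the left side. ∎

For the next two lemmas, the input of the round satisfies

$$x=Q_Dx,\qquad c_0=1,\qquad \xi:=\|c_P\|\le\varepsilon^{44}. \tag{4}$$

Then $x=u+Q_DU_P^\top c_P$. By (R1), the matrix $I+H_{DD}$ has a bounded inverse, so

$$Q_0x=y_0+U^\top\nu^0\qquad\text{with }\ \|\nu^0\|=O(\xi). \tag{5}$$

The coefficient of $a_0$ becomes $1-\langle a_0,x\rangle=\lambda+O(\xi)$ and does not change again in the round. Thus both kinds of round end with

$$c_0'=(1+o(1))\,\varepsilon^2. \tag{6}$$

**Lemma 3.** Assume (4). If sweep round $t$ starts with waiting set $W$ and resets the set $T$, then

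$$\|c_T'\|\lesssim\varepsilon^{14}\xi+N^{-1/2},\qquad |W\setminus(T\cup E_t)|\lesssim\varepsilon^{28}N .$$

*Proof.* We omit the superscript $t$. After $k$ driver steps and any number of resets, write the current vector as $y_k+U^\top\nu$. Initially $\nu=\nu^0$.

The $k$th driver step, on row $l$, has signed length $\langle a_l,y_{k-1}\rangle+\delta_k$, where $\delta_k=\nu_l+(H\nu)_l$. It changes $\nu_l$ by $-\delta_k$. A reset of row $j$ changes $\nu_j$ by $c_j'-c_j$. Each coordinate of $\nu$ therefore changes at most once.

For $j\in P$ we have $h_j=\langle a_j,y_k\rangle+(H\nu)_j$. Let $\omega_j$ be the largest value of $|(H\nu)_j|$ so far, and let $T$ denote the rows reset so far. By (3),

$$\|\delta\|\lesssim\|\nu^0\|+\|H_{DD}\|\,\|\delta\|+\|c_T'-c_T\|,\qquad \|\omega\|\lesssim\|\nu^0\|+\|\delta\|+\|c_T'-c_T\|.$$

Since $\|H_{DD}\|\lesssim\varepsilon$, at all times

$$\|\delta\|+\|\omega\|\lesssim\xi+\|c_T'\|. \tag{7}$$

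We prove by induction over the resets that $\|c_T'\|\le\varepsilon^{44}$. Suppose this holds just before some row is reset. By (7), the set $Z=\{j\in P:\omega_j>\tau/2\}$ satisfies

$$|Z|\lesssim\varepsilon^{88}/\tau^2=\varepsilon^{28}N .$$

Let $j$ belong to a batch $T_k$, where we include the row about to be reset. Its field has changed sign since just before the $k$th driver step. Therefore

$$|\langle a_j,y_k\rangle|\le\omega_j+|\langle a_j,y_k-y_{k-1}\rangle|.$$

The vector $y_k-y_{k-1}$ is a multiple of a driver, so by (R1) and (R2) the last term is $\lesssim1/N$, and thus at most $\tau/2$. Hence either $j\in Z$ or $|\langle a_j,y_k\rangle|\le\tau$. By (R3), every batch has $\lesssim\varepsilon^{28}N$ rows.

Apply Lemma 2 just after the reset, with $\beta\lesssim N^{-1/2}$ from (R2). Using (7) to bound $\|\delta\|$ and absorbing $\|c'_T\|$, we obtain

$$\|c_T'\|\lesssim N^{-1/2}+\varepsilon^{14}\xi .$$

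This is below $\varepsilon^{44}$, and the implied constants do not depend on the induction step. The induction and the first claim follow.

Finally, a row $j\in W$ that is never reset has $s_jh_j\ge0$ initially and after every batch. So $s_j\langle a_j,y_k\rangle\ge-\omega_j$ for all $k$. It follows that $j\in E_t\cup Z$, with $Z$ evaluated at the end of the run. ∎

Next we show that the few rows missed by the sweeps can all be steered across zero.

**Lemma 4.** Assume (4) and $|F|\le\varepsilon^{9/2}N$. Then the steering round on $F$ is well defined, uses $\lesssim\varepsilon^3N$ driver steps, and ends with

$$\|c_F'\|\lesssim\varepsilon^{14}\xi+N^{-1/2}.$$

*Proof.* We argue by induction over the driver steps, assuming that (2) could be met at every earlier step.

*Coefficients.* Apply Lemma 2 to each run, with $\phi=\varepsilon^{9/2}$, $\beta=3N^{-1/2}$ and $\delta=0$. If a run starts with $\|c_F\|=\xi'$, the rows it has reset have coefficient norm $\lesssim\varepsilon^{9/4}\xi'+N^{-1/2}$ at all times. Thus $\|c_F\|\le2\varepsilon^{44}$ throughout the round, and seven complete runs give the claimed bound. By (5) and the definition of $w$, we also have, throughout,

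$$\|h_F-w\|=O(\varepsilon^{44})\le\mu/4. \tag{8}$$

*Length of a stage.* By (R2), initially $\|w\|\lesssim\varepsilon^{13/4}$. At the end of a stage, $\|w\|\le5\mu/4$. So $\Delta=w-w^*$ has norm at most $3\mu$ at the start of every stage.

By (R1), $\|U_F^\top\Delta\|\ge\|\Delta\|/2$ and $\|U_Fa_l\|^2\lesssim\varepsilon^{9/2}$. While $\|\Delta\|>\mu/4$, a step $d=\langle a_l,x\rangle$ satisfying (2) therefore gives

$$\|\Delta-d\,U_Fa_l\|^2\le\|\Delta\|^2-\frac{\|\Delta\|}{2N}+\frac{9\|U_Fa_l\|^2}{N}\le\|\Delta\|^2-\frac{\|\Delta\|}{4N}.$$

Thus $\|\Delta\|$ decreases by at least $1/(8N)$ per step, and a stage has at most $24\mu N+1$ steps.

*Number of stages.* Let $W$ be the waiting set at the start of a stage. At its end, (8) gives $\|h_F-w^*\|\le\mu/2$. A row still waiting has $s_jh_j\ge0$, and hence $|h_j-w_j^*|\ge\mu/\sqrt{|W|}$. So at most $|W|/4$ rows are still waiting. Each run has $O(\log N)$ stages, and the round has $\lesssim\varepsilon^3N$ driver steps.

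*Existence of the next driver.* For $l\in D$ we have $\langle a_l,y_0\rangle=-(1-\lambda)\langle a_l,a_0\rangle$. By (R5), at least $\alpha\ell$ drivers satisfy

$$0.9\le\sqrt N\langle a_l,y_0\rangle\le2,\qquad \sqrt N\langle a_l,v\rangle\ge1 .$$

The earlier driver steps use distinct rows and have length at most $3N^{-1/2}$. Together with (5), (R1) and the bound on $c_F$, this gives $\|x-y_0\|^2\lesssim\varepsilon^3$. Hence only $\lesssim\varepsilon^3N$ rows have $|\langle a_l,x-y_0\rangle|>0.4N^{-1/2}$. Only $\lesssim\varepsilon^3N$ drivers have been used. Since $\alpha\ell$ is of order $\varepsilon^2N$, some unused driver satisfies (2). ∎

**Theorem 5.** Suppose that $c_0\ne0$ and $\|c_P\|\le\varepsilon^{55}|c_0|$. Then Algorithm 2 is well defined. It applies $Q_D$ seven times and makes at most $M+o(N)$ single-row projections. Its output $x'$ satisfies

$$c_0'=(1+o(1))\,\varepsilon^{12}c_0,\qquad \|c'_{P\cup\{\ell\}}\|\le\varepsilon^{56}|c_0'|,\qquad \|x'\|\le\tfrac32|c_0'|.$$

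*Proof.* Scale so that $c_0=1$. Applying $Q_D$ changes neither $c_0$ nor $c_P$.

By induction over the six rounds, using (6) and Lemma 3, round $t$ starts with

$$c_0=(1+o(1))\,\varepsilon^{2(t-1)}\ge\varepsilon^{10}/2,\qquad \|c_P\|\le2\varepsilon^{55}.$$

So (4) holds after rescaling. By Lemma 3 and (R4), the set $F$ has $\lesssim\varepsilon^5N$ rows, and Lemma 4 applies.

Every passive row is reset in exactly one round. Hence

$$\|c_P'\|\lesssim\varepsilon^{69}+N^{-1/2}\lesssim\varepsilon^{57}|c_0'| .$$

The output is orthogonal to $\tilde a=Q_{D\setminus\{\ell\}}a_\ell$, and $\|\tilde a\|\ge1/2$ by (R1). Thus

$$0=c_0'\langle\tilde a,a_0\rangle+c_\ell'\|\tilde a\|^2+\langle\tilde a,U_P^\top c_P'\rangle ,$$

and (R2) gives $|c_\ell'|\lesssim\varepsilon^{57}|c_0'|$. The bound on $\|x'\|$ follows from $x'=c_0'u+Q_DU_P^\top c_P'$.

The number of single-row projections is at most $6(\ell+1)+|P|+6|F|$. ∎

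### 6.3 A distant starting point

Now take $N=n$ and $M=r$. The rows $a_0,\dots,a_{r-1}$ are almost surely a basis of $\mathcal R$. Define the open cone

$$\mathcal K=\{x\in\mathcal R:\ \|c_P\|<\varepsilon^{55}|c_0|,\ \ \|x\|<2|c_0|\}.$$

**Lemma 6.** With high probability, $\|U^\dagger\|\le n^3$ and the following holds. Every $x\in\mathcal K$ can be mapped into $\mathcal K$ by at most $(1+o(1))r$ Kaczmarz steps that multiply $c_0$ by $(1+o(1))n^{-1/12}$. The $o(1)$ terms are uniform in $x$.

*Proof.* Each row of $U$ lies within $n^{-2}$ of the span of the others with probability $O(n^{-3/2})$. The sum of the inverse squares of these distances equals $\|U^\dagger\|_F^2$. So $\|U^\dagger\|\le n^3$ with high probability. By Lemma 1 we may also assume that the rows are regular.

The product $Q_\ell\cdots Q_1$ fixes the range of $Q_D$. On the span of the drivers, it acts on coefficients by $-(I+L)^{-1}L^\top$, where $L$ is the strictly lower triangular part of $H_{DD}$. By (3) and (R1), $\|L\|\lesssim\varepsilon$. Hence $\lceil20\log_2n\rceil$ repetitions of this product approximate $Q_D$ to within $2n^{-20}$ in norm, at a cost of $o(n)$ steps.

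Take the product of projections given by Theorem 5, and replace each $Q_D$ in this way. All factors are contractions, so the output moves by at most $14n^{-20}\|x\|$. Its coefficients move by at most $28n^{-17}|c_0|$. This is negligible in the conclusions of Theorem 5, where $\varepsilon^{12}=n^{-1/12}$. ∎

**Theorem 7.** With high probability the following holds, including when $m=n$. For every $R>0$ and every consistent system with $\|x^*\|\le R$, there is an index sequence such that the Kaczmarz method started at $x^0=n^4R\,a_0$ satisfies

$$\|x^k-x^*\|\le n^{5-k/(13r)}R\qquad\text{for all }k\ge0 .$$

*Proof.* The coefficient vector of $x^*$ has norm at most $n^3R$. So $e^0\in\mathcal K$, with $c_0=(1+o(1))n^4R$. Apply Lemma 6 repeatedly. After $j$ cycles, the error is at most $3n^4R\,n^{-(1/12-o(1))j}$. The first $k$ steps contain at least $(1-o(1))k/r-1$ complete cycles, and no step increases the error. ∎

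### 6.4 An arbitrary starting point

It remains to bring a general error into $\mathcal K$. Projecting out all but a few dimensions leaves a smaller Gaussian system, to which Theorem 5 applies. We restore the dimensions one at a time and run one cycle after each.

**Theorem 8.** Suppose that $|m-n|\to\infty$. With high probability, every $e\in\mathcal R$ outside one hyperplane of $\mathcal R$ satisfies $\rho(e)\le n^{-1/12+o(1)}$.

*Proof.* By Lemma 6, it suffices to map $e$ into $\mathcal K$ by finitely many Kaczmarz steps. Each $Q_T$ is the limit of the powers of $\prod_{i\in T}Q_i$ [10], and $\mathcal K$ is open in $\mathcal R$. It therefore suffices to do so by a finite product of projections $Q_T$.

*Levels.* Write $\varepsilon_N$ and $\ell_N=\lfloor N^{71/72}\rfloor$ for the parameters in dimension $N$. For $N\le n$, put

$$C_N=\{1,\dots,n-N\},\qquad \kappa_N=n-N+\ell_N .$$

Then $\kappa_N-\kappa_{N+1}\in\{0,1\}$. We consider only values of $N$ with $\kappa_N\le r-1$.

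The *level $N$ system* consists of the vectors $Q_{C_N}g_i$ with $i<r$ and $i\notin C_N$. Given the rows in $C_N$, these are at most $N$ independent standard Gaussian vectors in the $N$-dimensional space $V_N=\mathrm{Range}(Q_{C_N})$. Row $0$ keeps its role, the drivers are $n-N+1,\dots,\kappa_N$, and the later rows are passive.

Call the level *good* if these vectors have norms in $[\frac12\sqrt N,2\sqrt N]$ and are regular after normalization. By Lemma 1, all levels from $N_0$ to $n$ are good except with probability at most

$$\sum_{N\ge N_0}2N^{-2}=O(1/N_0). \tag{9}$$

*Passing to the next level.* Expand $x\in\mathcal R$ as $\sum_{i<r}\gamma_ig_i$, and define the open cone

$$\mathcal K_N=\Big\{x\in\mathcal R:\ \Big(\sum_{i>\kappa_N}\gamma_i^2\Big)^{1/2}<\tfrac14\varepsilon_N^{55}|\gamma_0|\Big\}.$$

The coefficients of $Q_{C_N}x$ in the unnormalized level $N$ system are the same numbers $\gamma_i$, $i\notin C_N$. So if level $N$ is good and $x\in\mathcal K_N$, then $Q_{C_N}x$ satisfies the hypothesis of Theorem 5 in that system.

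On $V_N$, the level $N$ projection associated with a set $T$ equals $Q_{C_N\cup T}$. The cycle is thus a product of permitted projections. Its output satisfies

$$\Big(\sum_{i\ge\kappa_N}\gamma_i'^2\Big)^{1/2}\le4\varepsilon_N^{56}|\gamma_0'|<\tfrac14\varepsilon_{N+1}^{55}|\gamma_0'| .$$

Since $\kappa_{N+1}\ge\kappa_N-1$, the output lies in $\mathcal K_{N+1}$ if $N<n$. For $N=n$, it lies in $\mathcal K$ by Theorem 5. We now only need to enter $\mathcal K_{N_0}$ for some large $N_0$.

*The case $m<n$.* We have $\kappa_1=n$ and $\kappa_n=\ell_n\le m-1$, so some $N_0$ has $\kappa_{N_0}=m-1$. Then $N_0>n-m\to\infty$, and (9) tends to zero. This level has no passive rows, so $\mathcal K_{N_0}=\{\gamma_0\ne0\}$ is the complement of a hyperplane.

*The case $m>n$.* Fix a large $N_0$. From the $m-n$ unused rows, form $J=\lfloor(m-n)/(N_0-1)\rfloor$ disjoint groups of size $N_0-1$. For each group $T$, the map $Q_{C_{N_0}\cup T}$ is almost surely the projection onto a line in $V_{N_0}$. Given the first $n$ rows, these lines are independent and uniformly distributed.

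The cone $\mathcal K_{N_0}\cap V_{N_0}$ is open in $V_{N_0}$ and contains $Q_{C_{N_0}}g_0$. Its normalized spherical measure $\theta$ is therefore positive, and the distribution of $\theta$ depends only on $N_0$. The probability that none of the lines meets this cone is $\mathbb E(1-\theta)^J$, which tends to zero.

If one of the lines meets the cone, projecting onto it maps every $e$ not orthogonal to it into $\mathcal K_{N_0}$. By (9), the limit superior of the total failure probability is $O(1/N_0)$. Since $N_0$ was arbitrary, it is zero. ∎

### 6.5 A lower bound for every rule

**Theorem 9.** With high probability, $\rho(e)\ge n^{-5/2-o(1)}$ for Lebesgue-almost every $e\in\mathcal R$.

*Proof.* Put $\Gamma=\max_i\sum_j|\langle a_i,a_j\rangle|^{-1}$. Within $\mathcal R$, the map $Q_j$ sends $a_i^\perp$ to $a_j^\perp$ and multiplies $(r-1)$-dimensional volume by $|\langle a_i,a_j\rangle|$. Hence, for $\Pi=Q_{i_k}\cdots Q_{i_1}$ and $\theta>0$,

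$$\mathrm{vol}\{e\in\mathcal R:\|e\|\le1,\ \|\Pi e\|\le\theta^k\}\le C_r\,\theta^{k(r-1)}\prod_{j<k}|\langle a_{i_j},a_{i_{j+1}}\rangle|^{-1},$$

where $C_r$ depends only on $r$. The sum over all index sequences of length $k$ is at most $C_r\,m\,\Gamma^{k-1}\theta^{k(r-1)}$. This is summable in $k$ when $\theta<\Gamma^{-1/(r-1)}$. By the Borel–Cantelli lemma and scaling, $\rho(e)\ge\Gamma^{-r/(r-1)}$ almost everywhere.

For $i\ne j$, the variable $X_{ij}=\sqrt n\,|\langle a_i,a_j\rangle|$ has density at most one. With high probability all the $X_{ij}$ exceed $n^{-3}$, and

$$\mathbb E\big[X_{ij}^{-1}\mathbf 1\{X_{ij}\ge n^{-3}\}\big]\le1+3\log n .$$

Markov's inequality now gives $\Gamma\le1+m^2\sqrt n\log^2n=n^{5/2+o(1)}$ with high probability. ∎

### 6.6 Comparison with the max-distance constant

The second part of the next lemma is an elementary relative of [15, Theorem 3] and of Gao's bound for sequential projections [7].

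**Lemma 10.** We have $\sigma_\infty^2=O(1/n)$ and, with high probability,

$$\sigma_\infty^2=O\big((|m-n|+\log n)^2\,n^{-3}\log n\big).$$

Moreover, there is a unit vector $e^0\in\mathcal R$ for which every index sequence gives $\|e^k\|\ge1-\sqrt k\,\sigma_\infty$.

*Proof.* Let $g$ be a standard Gaussian vector in $\mathcal R$. Šidák's inequality [13] gives

$$\mathbb P\big(\max_i|\langle a_i,g\rangle|\le t\big)\ge(1-2e^{-t^2/2})^m .$$

For a large constant $t$, this exceeds $\mathbb P(\|g\|\le\sqrt r/2)\le e^{-cr}$. Hence $\sigma_\infty\le2t/\sqrt r$.

For the second bound, write $Av=sz$, where $s$ is the smallest nonzero singular value and $v,z$ are unit singular vectors. By rotation invariance, $z$ is uniformly distributed up to sign. So with high probability $\|z\|_\infty=O(\sqrt{\log n/n})$, and $\sigma_\infty=O(s\sqrt{\log n}/n)$.

Szarek [16] proves that, for $j\le q/2$, the $(q-j)$th largest singular value of a $q\times q$ standard Gaussian matrix is $O(j/\sqrt q)$ with probability at least $1-Ce^{-cj^2}$. View $A$ as a submatrix of such a matrix with $q=\max(m,n)$, and take $j=|m-n|+\lceil\log n\rceil$. Interlacing gives $s=O(j/\sqrt n)$. If $j>q/2$, the same bound follows from $\|A\|=O(\sqrt n)$.

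Finally, let $e^0$ attain the minimum in (1). For any $e$ and $i$,

$$\|Q_ie-e^0\|^2=\|Q_i(e-e^0)\|^2+\langle a_i,e^0\rangle^2\le\|e-e^0\|^2+\sigma_\infty^2 .$$

Thus $\|e^k-e^0\|\le\sqrt k\,\sigma_\infty$. ∎

## 7 Summary of consequences for special cases

### 7.1 Adaptive Kaczmarz

Under a fixed distribution $p$, we have $\mathbb Ee^k=(I-\sum_ip_ia_ia_i^\top)^ke^0$. The smallest eigenvalue of $\sum_ip_ia_ia_i^\top$ on $\mathcal R$ is at most $\sigma_\infty^2$. So for almost every $e^0$, the root-mean-square error decays no faster than a multiple of $(1-\sigma_\infty^2)^k$. Combining this with Lemma 10 and Theorems 8 and 9 gives Table 1.

| Sampling strategy | $m/n$ bounded away from $1$ | $\lvert m-n\rvert=n^{o(1)}$, tending to infinity |
|---|---|---|
| Best fixed distribution | at least a constant | at least $1-n^{-2+o(1)}$ |
| Max-distance guarantee (1) | at least a constant | at least $1-n^{-2+o(1)}$ |
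| Optimal adaptive rule | $n^{-\Theta(1)}$ | $n^{-\Theta(1)}$ |

*Table 1. Asymptotic factor multiplying the error in each epoch, for Gaussian matrices with $m\asymp n$. Smaller is better.*

### 7.2 Adaptive coordinate descent

A coordinate descent step for $\|Ax-b\|^2$ projects the residual $Ax-b$ orthogonally to one column of $A$. The residual therefore evolves like the Kaczmarz error for $A^\top$, which is again Gaussian. All the results above hold for coordinate descent, with columns in place of rows and the error measured by $\|Ax^k-b\|$.

## 8 Conclusions

On Gaussian systems with $m\asymp n$ and $|m-n|\to\infty$, the optimal adaptive rule has convergence exponent $\Theta(\log n/n)$ per iteration, however poorly conditioned the system is. The constant $\sigma_\infty$ controls the worst-case time to make initial progress, but it does not limit the long-run rate. The gain comes from many short steps, each timed to remove one row from the error. It would be interesting to know how much of this gain is available to a rule that sees only the sketched residuals.

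## A Auxiliary lemmas

The first lemma is the Rademacher–Menshov dyadic argument.

**Lemma 11.** Inequality (3) holds, with implied factor $2+\log_2N$.

*Proof.* Let $p=1+\lceil\log_2N\rceil$. Each initial segment of the columns is a disjoint union of at most $p$ dyadic intervals, and each column lies in $p$ dyadic intervals. Let $z^I$ be $z$ with its entries outside $I$ set to zero. By the Cauchy–Schwarz inequality, the square of the left side of (3) is at most

$$p\sum_{I\text{ dyadic}}\|Bz^I\|^2\le p^2\|B\|^2\|z\|^2 .\qquad∎$$

**Proof of Lemma 1.** Write $a_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian in $\mathbb R^N$. We use Chernoff's bound and two standard facts.

- **(a)** For $k\le N$, all singular values of a $k\times N$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt N$, with probability at least $1-2e^{-s^2/2}$ [4, Theorem II.13].
- **(b)** If a unit vector $v$ is independent of $a_i$, then $\sqrt N\langle a_i,v\rangle$ has density at most $1/2$. Its absolute value is $\lesssim1$ except with probability $N^{-10}$.

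Each of the five properties fails with probability $O(N^{-3})$, as follows.

*(R1).* Apply (a) with $s=C\sqrt{k\log N}$ and take a union bound over all sets of $k$ rows. The case $k=1$ controls the row norms. Taking $k=M$ and $s=\sqrt N/2$ gives $\|U\|\le3$.

*(R2).* The number $\lambda$ is the squared length of the projection of $a_0$ onto an independent $\ell$-dimensional subspace. Its relative deviation from $\ell/N$ is thus $\lesssim\ell^{-1/2}$. Next,

$$y_k^t=u-(1-\lambda)v_k^t,\qquad v_k^t=Q_{\pi_t(k)}\cdots Q_{\pi_t(1)}a_0, \tag{10}$$

and $v_{k-1}^t$ is independent of $a_{\pi_t(k)}$ and has norm at most one. Also $\|y_0\|^2=\lambda(1-\lambda)$, and $y_0$ is independent of the passive rows. The remaining claims follow from (b).

*(R3).* Condition on $a_0$ and the drivers. Since $Q_Dy_k^t=\lambda u$, we have $\|y_k^t\|\ge\varepsilon^2/2$. By (b), each passive row is counted independently with probability $O(\varepsilon^{28})$. Apply Chernoff's bound and a union bound over $t$ and $k$.

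*(R4).* Condition on $a_0$ and the drivers. We may assume that they satisfy (R1) and the bound on $\lambda$. We may also assume that $\sum_{i\in D_t}H_{i0}^2\ge\varepsilon^2/10$ for each $t$, since each sum concentrates around $\varepsilon^2/5$.

Then $\|H_{D0}\|\lesssim\varepsilon$ and $\|H_{DD}\|\lesssim\varepsilon$, and

$$u=a_0-U_D^\top(I+H_{DD})^{-1}H_{D0}.$$

The signed steps in the definition of $v_k^t$ form the vector $(I+L)^{-1}H_{D0}$, where $L$ is the strictly lower triangular part of $H_{DD}$ in the order $\pi_t$. By (3), $\|L\|\lesssim\varepsilon$.

Let $o_i$, $i\in D$, be the rows of $(I+H_{DD})^{-1/2}U_D$. They are orthonormal, and this matrix differs from $U_D$ by $\lesssim\varepsilon$ in norm. Substituting these estimates into (10) gives

$$\|y_k^t-\hat y_k^t\|\lesssim\varepsilon^2,\qquad \hat y_k^t=-\sum_{k'>k}H_{\pi_t(k'),0}\;o_{\pi_t(k')} .$$

Fix $j\in P$. As $k$ decreases from $\ell$ through the positions occupied by $D_t$, the values $\langle g_j,\hat y_k^t\rangle$ are samples of a Brownian motion $B^t$. The sampling times run from $0$ to at least $\varepsilon^2/10$, with gaps $\lesssim1/N$. Since the sets $D_t$ are disjoint, we may take $B^1,\dots,B^5$ to be independent.

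Outside an event of probability $1/N$, the following three bounds hold:

- $\|g_j\|\le2\sqrt N$;
- $|\langle g_j,y_k^t-\hat y_k^t\rangle|\lesssim\varepsilon^2$ for all $t$ and $k$;
- each $B^t$ varies by $\lesssim N^{-1/2}$ between consecutive sampling times.

When they hold, $j\in E_t$ forces the maximum of $B^t$ or of $-B^t$ on $[0,\varepsilon^2/10]$ to be $\lesssim\varepsilon^2$. By the reflection principle, this event has probability $\lesssim\varepsilon$. Hence

$$\mathbb P(j\in E_1\cap\dots\cap E_5)\lesssim\varepsilon^5+1/N .$$

The passive rows are independent, so Chernoff's bound gives (R4).

*(R5).* Condition on $a_0$ and the passive rows, which we may assume satisfy (R1). Every vector $v$ in question then has $|\langle v,a_0\rangle|\le1/2$. These vectors have a $1/N$-net of size $\exp(O(\varepsilon^4N\log N))$.

For a fixed point $v$ of the net, each driver independently satisfies $-2\le\sqrt N\langle a_l,a_0\rangle\le-1$ and $\sqrt N\langle a_l,v\rangle\ge2$ with probability at least an absolute constant $2\alpha$. Fewer than $\alpha\ell$ drivers do so with probability at most $e^{-\alpha\ell/4}$. Since $\ell$ is of order $\varepsilon^2N$, a union bound covers the net. Passing from the net to all $v$ changes $\sqrt N\langle a_l,v\rangle$ by less than one. ∎
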